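# The Cost of a Rare Additive Constraint: Sharp Query Exponents for Autoregressive, Masked and Uniform Diffusion Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided decoding tries to make a frozen model satisfy a global constraint while staying close to its own distribution. We determine how many model evaluations this takes when tokens may depend on each other arbitrarily. Suppose an additive score on sequences of length $L$ reaches a target $R$ with probability $\varepsilon$, and a shortfall proportional to $L$ is tolerated. For every masked diffusion model with exact conditionals, our *tempered inpainting* decoder always meets the tolerance, has KL divergence at most $\log(1/\varepsilon)$, and uses $O(\varepsilon^{-\rho})$ sampling passes in expectation, for an explicit $\rho<1$.

We then show that this exponent is optimal and separates three kinds of model. Fix the vocabulary, a position-independent score and the per-token thresholds. Assume $\log L\ll\log(1/\varepsilon)\ll L$, inverse-polynomial logit error, and a divergence budget that is a sufficiently large multiple of $\log(1/\varepsilon)$. The worst-case number of evaluations is then $\varepsilon^{-1+o(1)}$ for autoregressive models, $\varepsilon^{-\rho+o(1)}$ for masked diffusion, and $O(L\log L)$ for uniform diffusion.

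Finally, we remove the tolerance when the constraint depends on the counts of boundedly many token classes. Our sampler is exact given exact conditionals. Under inverse-polynomial logit error, its worst-case cost is optimal up to polynomial factors for every distribution of the counts.

## 1 Introduction

Discrete diffusion models generate a sequence by reversing a token-level corruption process (Austin et al., 2021; Sahoo et al., 2024). Their users often want a global property of the output, such as enough topical words or a minimum molecular weight. Tomasi et al. (2026) state this goal as an optimisation problem: minimise the KL divergence from the model subject to an additive constraint. They approach it with an adaptive logit bias that needs no extra model evaluations.

Their regret analysis treats the logits as an external stream. In a dependent model, however, each committed token changes all later logits, and this effect can dominate. Their story model produces 0.3 ocean words on average, yet 0.5% of its samples contain at least ten. With independent tokens that probability would be below $2\cdot10^{-12}$. The constraint therefore selects a rare mode of the model, which a decoder has to find. Rejection sampling finds a mode of probability $\varepsilon$ in $1/\varepsilon$ passes. We ask how much better any decoder can do.

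We introduce **tempered inpainting**, which beats rejection sampling by a power of $\varepsilon$ on every masked diffusion model, once a shortfall in the score is tolerated. It clamps tokens drawn from biased logits at a raised temperature, completes the sequence without guidance, and applies an acceptance test. With exact conditionals, its divergence never exceeds that of exact conditioning on the target (Statement 1).

We also prove that no decoder has a better exponent, and that the exponent depends on the corruption process (Statements 2–4).

| Model | Worst-case evaluations | Attained by |
|---|---|---|
| Autoregressive | $\varepsilon^{-1+o(1)}$ | rejection sampling |
| Masked diffusion | $\varepsilon^{-\varrho+o(1)}$, with $0<\varrho<1$ | tempered inpainting |
| Uniform diffusion | $O(L\log L)$ | biased initial noise |

The table assumes a fixed vocabulary and position-independent score, a target $\beta L$, and an acceptable score $\alpha L$ with fixed $\alpha<\beta$. It also assumes $\log L\ll\log(1/\varepsilon)\ll L$, inverse-polynomial logit error, and a divergence budget between a constant multiple of $\log(1/\varepsilon)$ and $o(L)$. For counting ones in a binary string, $\varrho=\log\beta/\log\alpha$.

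Statement 5 treats zero tolerance and every $\varepsilon$, for constraints on the counts of boundedly many token classes.

## 2 Related Work

**Constrained discrete diffusion.** Thimmaiah et al. (2026) show that enforcing a constraint exactly at each step still biases the final distribution, and they correct this with sequential Monte Carlo. Jeon et al. (2026) guide masked models with a value function. Huang et al. (2026) write a set constraint as a mixture of clamped conditionals. Our question is the optimal cost over all such decoders when only the base model is available.

**Query complexity of generation.** Botta et al. (2025) prove exponential lower bounds for constrained autoregressive generation by hiding a prefix. Our autoregressive bound adapts their idea. Xun and Price (2026) and Chen and Wang (2026) hide planted structure within the error of a score oracle, as we do. Chen and Wang obtain a polynomial separation between diffusion types for unconstrained sampling.

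For Gaussian diffusion, Moitra et al. (2026) show that linear tilts are tractable, and Bruna and Han (2024) start the reverse process from a modified intermediate distribution. Statement 3 is an approximate discrete counterpart of these results.

**Similarity search.** Exponents of the form $\log\beta/\log\alpha$ are familiar from locality-sensitive hashing (Indyk and Motwani, 1998; Christiani and Pagh, 2017). The closest technique to ours is that of McCauley et al. (2018). For data from a known product distribution, they grow random paths of coordinates, stop at low probability, and count paths using $\rho$-th powers of frequencies. Christiani et al. (2018) stop when the average similarity is high.

We borrow both stopping rules and treat the masked model as a hash table indexed by partial sequences. What is new is the treatment of an unknown dependent distribution, the dual choice of weights for any additive score, the divergence guarantee, and the matching bound against all adaptive decoders.

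## 3 Notation & Preliminaries

A *model* is any distribution $p$ on $\mathcal V^L$, where $|\mathcal V|=V\ge2$. A *state* $c$ is a sequence in which some positions hold the mask token $\mathtt M$. We write $x\succeq c$, and say that $x$ extends $c$, if $x$ agrees with $c$ at its unmasked positions. We put $p(c)=\sum_{x\succeq c}p(x)$.

A *table* is an $L\times V$ array whose rows are probability vectors. Powers and inequalities of tables are entrywise, and $\langle b,m\rangle=\sum_{\ell,j}b_{\ell j}m_{\ell j}$. Logarithms are natural.

**Assumption 1 (Access).** A decoder is a randomised adaptive algorithm that sees $p$ only through evaluations of one of the following networks.

- *Masked.* On a state $c$, the network returns the table $p(x^\ell=j\mid c)$. Rows at unmasked positions are point masses.
- *Autoregressive.* The unmasked positions must form a prefix, and only the next row is returned.
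- *Uniform.* Let $X_0\sim p$, and resample each position uniformly at rate one to obtain $X_t$. On $(y,t)$, the network returns the table $\Pr(X_0^\ell=j\mid X_t=y)$.

Answers at states of probability zero are arbitrary.

**Assumption 2 (Accuracy).** The network is $\eta$-accurate: each returned row is a probability vector whose entries are within a factor $e^{\eta}$ of the true ones. We call it exact if $\eta=0$.

An *unguided completion* of $c$ unmasks the remaining positions one at a time from the network's rows, using at most $L$ evaluations. From the fully masked state, its law is within a factor $e^{L\eta}$ of $p$. Thus $\eta$ can be read as rounding error, or as a slight inconsistency among the network's own conditionals.

## 4 Method: Tempered Inpainting

**Constraints.** As in Tomasi et al. (2026), the score is $S(x)=\sum_\ell b_{\ell,x^\ell}$. We scale the known contributions so that $b_{\ell j}\in[0,1]$. The target is $R$, and scores of at least $R'$ are acceptable, where $0\le R'<R$. We assume

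$$p(S\ge R)\ge\varepsilon=e^{-K}.\tag{1}$$

**Objective.** Among distributions supported on $\{S\ge R\}$, the least divergence from $p$ is $\log(1/p(S\ge R))$. We therefore want an output law $r$ that reaches $R'$ with divergence about $K$.

To compare decoders, we count an output as passing only to the extent that the model finds it plausible. For a budget $K'$, define

$$\mathrm{Pass}_{K'}(r)=\sum_{x:\,S(x)\ge R'}\min\{r(x),\,e^{K'}p(x)\}.$$

This quantity is 1-Lipschitz in total variation. For every event $B$, data processing gives

$$r(B)\log\frac1{p(B)}\le D_{KL}(r\|p)+\log2.\tag{2}$$

Taking $B=\{r>e^{K'}p\}$, for which $p(B)\le e^{-K'}$, yields

$$\mathrm{Pass}_{K'}(r)\ge r(S\ge R')-\frac{D_{KL}(r\|p)+\log2}{K'}.\tag{3}$$

A small Pass value therefore means that the decoder misses the constraint or has large divergence.

### 4.1 Primal-Dual Inference

Consider a product background with table $m$ that conceals one high-scoring sequence, drawn from a table $q$. Clamping token $j$ at position $\ell$ multiplies the background mass by $m_{\ell j}$. It retains the hidden sequence with probability $q_{\ell j}$. If $q\le m^\rho$, then reducing the background to $\varepsilon$ retains the hidden sequence with probability at most $\varepsilon^\rho$.

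The primal problem asks for the best such hiding place. For $u<R$, let

$$\rho^*(u,R)=\sup\big\{\rho\in(0,1]:\ \exists\text{ tables }q,m\text{ with }\langle b,q\rangle\ge R,\ \langle b,m\rangle\le u,\ q\le m^\rho\big\},\tag{4}$$

with $\sup\emptyset=0$. Its dual supplies a logit bias.

**Lemma 1.** *Suppose some sequence has score at least $R$. Then $\rho^*(u,R)<1$. For every $\rho\in(\rho^*(u,R),1]$ there are weights $\pi_{\ell j}\ge0$ such that*

$$\Pi(x):=\sum_\ell\pi_{\ell,x^\ell}\ge1\quad\text{whenever }S(x)\ge R,\tag{5}$$

$$\langle\pi,m^\rho\rangle<1\quad\text{for every table }m\text{ with }\langle b,m\rangle\le u.\tag{6}$$

*Proof.* See Appendix A.1.

The weights do not depend on the model. The decoder samples a position and a token jointly, from the logits $\rho\log m_{\ell j}+\log\pi_{\ell j}$. A running slack $g$ normalises these weights, and any leftover probability triggers a restart.

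---

**Algorithm 1: Tempered inpainting**

*Input:* $\varepsilon$; a margin $\Delta>0$ with $u=R'+\Delta<R$; and $(\rho,\pi)$ from Lemma 1. Put $\kappa=1+L/\Delta$ and $w_0=\kappa\varepsilon$.

1. Start an attempt: $c\leftarrow\mathtt M^L$, $w\leftarrow1$, $g\leftarrow1$.
2. If $w\le w_0$, go to step 6. Otherwise evaluate the network at $c$ to obtain $m$.
3. *Rich exit.* If $\langle b,m\rangle>u$, draw unguided completions of $c$ until one has $S\ge R'$, and return it.
4. Choose a masked position $\ell$ and a token $j$ with probability $\pi_{\ell j}m_{\ell j}^\rho/g$. With the remaining probability, go to step 1.
5. Set $c^\ell\leftarrow j$, $w\leftarrow w\,m_{\ell j}$ and $g\leftarrow g-\pi_{\ell j}$. Go to step 2.
6. *Rare exit.* Draw one unguided completion $x$ of $c$. If $S(x)\ge R$, return it with probability
$$\Big(\frac w{w_0}\Big)^{1-\rho}\prod_i\frac{g_i}{g_i+\Pi(x)-1},$$
where the $g_i$ are the values of $g$ used in step 4 during this attempt. If nothing is returned, go to step 1.

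---

### 4.2 Theoretical Analysis

The first guarantee places no condition on the model beyond (1).

**Statement 1 (Speed-up for every masked model).** *Assume (1) and an exact masked network. The output of Algorithm 1 always satisfies $S\ge R'$, and its law obeys*

$$r(x)\le p(x)/\varepsilon\ \text{ for all }x,\qquad\text{hence}\qquad D_{KL}(r\|p)\le K.$$

*The expected number of evaluations is at most $2\kappa L\,\varepsilon^{-\rho}$. If the network is only $\eta$-accurate, with $\eta\le\min\{1,\Delta/2\}/L$, the bounds on $r(x)$ and on the cost hold up to a factor $2e^3$.*

*Proof.* See Appendix A.2.

With $\varepsilon=p(S\ge R)$, the divergence is at most that of exact conditioning. If this probability is unknown, a doubling scheme adds at most $\log19$ to the divergence for an exact network (Appendix A.2).

The primal problem gives a lower bound against every decoder, including those that remask, backtrack or use particles.

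**Statement 2 (Lower bounds).** *Let $\varepsilon\le1/2$, $0<\eta\le1$ and $K'\ge K$. Fix a decoder that makes at most $N$ evaluations. In each case below, the stated inequality holds for some model satisfying (1) and some $\eta$-accurate network.*

*(a) Masked access. If $\Delta\ge\sqrt L$ and $0<\rho<\rho^*(R'-\Delta,R+\Delta)$, then*

$$\mathrm{Pass}_{K'}(r)\le2(N+1)LV\,(2\varepsilon/\eta)^\rho+e^{K'-2\Delta^2/L}.$$

*(b) Autoregressive access. Let $n_0=\lceil K/\log V\rceil$. If $\min S+n_0<R'$ and $R\le\max S-n_0$, then*

$$\mathrm{Pass}_{K'}(r)\le2(N+1)V\varepsilon/\eta.$$

*Proof.* See Appendix A.3.

These bounds arise because one wrongly clamped token removes the hidden sequence entirely. A uniform network also accepts weak evidence about a token, and weak evidence can be accumulated over all positions.

Let $f_{\ell j}\in[0,\lambda]$ with $0<\lambda\le1/2$. Put $F(x)=\sum_\ell f_{\ell,x^\ell}$ and $p_F\propto p\,e^F$. Define

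$$\theta=V(e^\lambda-1),\qquad t_\lambda=-\log(1-e^{-\lambda}),\qquad\nu_{\ell j}=\frac1\theta\Big(\frac{Ve^{\lambda+f_{\ell j}}}{\sum_ie^{f_{\ell i}}}-1\Big).\tag{7}$$

**Statement 3 (One pass for uniform diffusion).** *Draw $y^\ell\sim\nu_\ell$ independently, and run the exact unguided reverse process from $y$ at time $t_\lambda$. For every model $p$, the resulting law $r$ satisfies*

$$D_{KL}(r\|p_F)\le3V\lambda^2L.$$

*For $\delta\in(0,1)$, put $H=L\log(2L/(\lambda\delta))$. With an $\eta$-accurate network, $r$ can be sampled to total variation error $\delta+\eta H$ using at most $H$ evaluations in expectation.*

*Proof.* See Appendix A.4.

The quantity $D_{KL}(r\|p_F)$ is exactly the optimality gap in the Lagrangian $D_{KL}(r\|p)-\mathbb E_rF$. The field $F$ may combine any number of additive constraints.

We now combine the three statements. Fix $V$, position-independent scores $b_j$, and constants $\min_jb_j<\alpha<\beta<\max_jb_j$. Let $\varrho=\varrho(\alpha,\beta)$ be the value of (4) for a single row, with $u=\alpha$ and $R=\beta$.

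**Statement 4 (Sharp exponents).** *We have $0<\varrho<1$. Let $L\to\infty$ with $R'=\alpha L$, $R=\beta L$ and $\eta=L^{-a}$ for a fixed $a\ge2$. Suppose that*

$$K/\log L\to\infty,\qquad\frac{3K}{\beta-\alpha}\le K'=o(L).$$

*For each kind of access, let $N$ be the least number of evaluations that guarantees $\mathrm{Pass}_{K'}\ge1/2$ for all models satisfying (1) and all $\eta$-accurate networks. Then*

$$N_{\rm AR}=\varepsilon^{-1+o(1)},\qquad N_{\rm masked}=\varepsilon^{-\varrho+o(1)},\qquad N_{\rm uniform}=O(L\log L).$$

*Moreover, fix $\rho<\varrho$. For every masked decoder with at most $\varepsilon^{-\rho}$ evaluations, there is such an instance on which $\mathbb E_rS<R$ or $D_{KL}(r\|p)=\Omega(L)$.*

*Proof.* See Appendix A.5.

The last claim concerns the expectation constraint of Tomasi et al. (2026). On these instances the optimal divergence is at most $K=o(L)$, and no masked decoder with polynomially many evaluations can always approach it. This is consistent with their regret bound, whose comparator is given the same logits as the decoder.

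### 4.3 Extensions: Sampling without Tolerance

Partition the vocabulary into $D$ classes of sizes $W_1,\dots,W_D$, and let $n(x)$ be the vector of class counts. Given a weight $h\ge0$ with $Z=\mathbb E_p\,h(n(x))>0$, the target is

$$p_h(x)=p(x)\,h(n(x))/Z.$$

This covers conditioning on several count constraints. With $h$ exponential, it also covers the KL projection under expectation constraints, for given multipliers.

For $k\in\mathbb N^D$ with $|k|=\sum_dk_d\le L$, put

$$\binom nk=\prod_d\binom{n_d}{k_d},\qquad T_k=\frac{L!}{(L-|k|)!}\prod_d\frac{W_d^{k_d}}{k_d!}.$$

There are $T_k$ states with counts $k$, and a sequence with counts $n$ extends $\binom nk$ of them. Define

$$\mathcal C=\max_{n:\,|n|=L,\ h(n)>0}\ \min_{k\le n}\ \frac{T_k+\frac{h(n)}Z\,\mathbb E_p\binom{n(x)}k}{\binom nk}.\tag{8}$$

This number depends on $p$ only through the distribution of its counts.

**Statement 5 (Optimal cost for every count distribution).** *Consider masked access.*

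*(a) There is a decoder that knows neither $Z$ nor the count distribution and, given an exact network, samples exactly from $p_h$. It uses $O((L+1)^{3D+2}\log V\cdot\mathcal C)$ evaluations in expectation. With an $\eta$-accurate network, its output probabilities and this cost bound change by a factor of at most $e^{2L\eta}$.*

*(b) Let $0<\eta\le1$. Suppose a decoder is within total variation $1/4$ of $p_h$ for all models with $Z>0$ and all $\eta$-accurate networks. Then, for every count distribution with $Z>0$, it makes at least $\eta(\mathcal C-8)/(8LV)$ expected evaluations on some model with that distribution.*

*Proof.* See Appendix A.6.

In (8), $k=0$ corresponds to rejection sampling and $k=n$ to enumeration. Intermediate values correspond to random inpainting.

## 5 Worked Examples

**Keyword counts.** Let $S$ count occurrences of $W<V$ target words, and let $0<u<R<L$. Then

$$\rho^*(u,R)=\frac{\log(WL/R)}{\log(WL/u)}.$$

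For feasibility, give each target word mass $R/(WL)$ in $q$ and $u/(WL)$ in $m$, and spread the remaining mass evenly. For any larger $\rho\le1$, concavity bounds the sum of $m_{\ell j}^\rho$ over positions and target words by $WL\,(u/(WL))^\rho<R$. So (4) is infeasible, and the weight $\pi_{\ell j}=1/R$ on target words satisfies Lemma 1.

The sampling rule is then simple. After placing $k$ words, Algorithm 1 places target word $j$ at position $\ell$ with probability $m_{\ell j}^\rho/(R-k)$.

| $W$ | $u/L$ | $R/L$ | $\rho^*$ |
|---|---|---|---|
| 1 | 0.90 | 0.99 | 0.095 |
| 1 | 0.80 | 0.90 | 0.472 |
| 1 | 0.50 | 0.60 | 0.737 |
| 18 | 5/256 | 10/256 | 0.898 |

The gain over rejection sampling is large for dense constraints. It is modest when many interchangeable words may occupy few positions.

**Exponentially rare events.** Take any binary model whose number of ones is $\mathrm{Binomial}(L,1/2)$, however dependent its tokens, and condition on at least $3L/4$ ones. For large $L$, rejection sampling needs more than $2^{0.188L}$ passes. Clamping $\lceil0.189L\rceil$ ones in (8) gives $\mathcal C\le2^{0.09L}$ by Stirling's formula.

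## 6 Discussion

The worst-case cost of an additive constraint is set by the kind of evidence that the network accepts. In the regime of Statement 4, prefixes give no gain in the exponent over rejection sampling. Clamping arbitrary positions gives a polynomial gain, and weak evidence at all positions makes the cost nearly linear in $L$.

For masked models, a dual logit bias of the kind proposed by Tomasi et al. (2026) is part of an optimal decoder, when combined with tempering and restarts. Their suggestion to consider non-absorbing diffusion is supported by a superpolynomial separation.

**Limitations.** The lower bounds need $\eta>0$. We do not determine the exponent for exactly consistent networks with infinite precision. The upper bounds need accurate conditionals on rare states, which a trained network may lack. Statement 3 loses a factor $V$, and its use in Statement 4 loses a constant factor in divergence. Statement 5 counts only model evaluations, and its model-independent preprocessing can take exponential time. We report no experiments.

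## A Additional Proofs

### A.1 Duality (Lemma 1)

If $(q,m,\rho)$ is feasible in (4), then

$$R-u\le\langle b,q-m\rangle\le\sum_{\ell,j}(m_{\ell j}^\rho-m_{\ell j})\le L(V^{1-\rho}-1).$$

Since $R>u$, feasible values of $\rho$ are bounded away from one.

Fix $\rho\in(\rho^*(u,R),1]$. If no table has $\langle b,m\rangle\le u$, take $\pi_{\ell j}=1/L$. Otherwise consider

$$\mathcal Q=\{\text{tables }q:\langle b,q\rangle\ge R\},$$

$$\mathcal D=\{v\in\mathbb R^{L\times V}:v\le m^\rho\text{ for some table }m\text{ with }\langle b,m\rangle\le u\}.$$

The set $\mathcal Q$ is nonempty, compact and convex. The set $\mathcal D$ is closed, and it is convex because $s\mapsto s^\rho$ is concave. They are disjoint by the choice of $\rho$.

Strict separation gives $\pi$ with $\sup_{\mathcal D}\langle\pi,v\rangle<\min_{\mathcal Q}\langle\pi,q\rangle$. As $\mathcal D$ is closed downwards, $\pi\ge0$. The supremum is then nonnegative, so we may rescale the minimum to one. This gives (6). Applying the minimum to tables of point masses gives (5). ∎

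### A.2 Analysis of Tempered Inpainting (Statement 1)

**The steps are well defined.** In step 4 we have $\langle b,m\rangle\le u$, so (6) applies. The unmasked rows contribute exactly $1-g$ to $\langle\pi,m^\rho\rangle$. Hence $g>0$, and the probabilities in step 4 sum to less than one. By (5), the probability in step 6 is at most one. Both exits return only sequences with $S\ge R'$.

**Paths.** A *path* $\omega$ is an ordered list of choices $(\ell_i,j_i)$ that an attempt can make, ending when it first reaches an exit. We call it rich or rare according to that exit. Let $c_\omega$ and $w_\omega$ be the final values of $c$ and $w$, and put

$$a_\omega=\prod_i\frac{\pi_{\ell_ij_i}}{g_i},\qquad\gamma_\omega(x)=\prod_i\frac{g_i}{g_i+\Pi(x)-1}.$$

An attempt follows $\omega$ with probability $a_\omega w_\omega^\rho$. For an exact network, $w_\omega=p(c_\omega)$.

Fix $x$ with $S(x)\ge R$ and $p(x)>0$. Consider an auxiliary process with the same exits, which in step 4 reveals a masked position $\ell$ of $x$ with probability

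$$\frac{\pi_{\ell,x^\ell}}{g+\Pi(x)-1}.$$

These probabilities sum to one, because the unmasked positions contribute $1-g$ to $\Pi(x)$. The process reaches an exit, at the latest when all of $x$ is revealed, since $S(x)>u$. It follows a path with $x\succeq c_\omega$ with probability $a_\omega\gamma_\omega(x)$. Let $G(x)$ be its probability of a rare exit.

Define

$$\tau=\sum_{\omega\text{ rich}}a_\omega(w_\omega/w_0)^\rho.$$

Rich paths have $w_\omega>w_0$, and $\gamma_\omega(x)\le1$. Therefore

$$\max\{0,1-\tau\}\le G(x)\le1.\tag{9}$$

**Rare exits.** One attempt returns $x$ through step 6 with probability

$$\sum_{\omega\text{ rare}:\ x\succeq c_\omega}a_\omega w_\omega^\rho\cdot\frac{p(x)}{w_\omega}\cdot\Big(\frac{w_\omega}{w_0}\Big)^{1-\rho}\gamma_\omega(x)=w_0^{\rho-1}p(x)\,G(x).\tag{10}$$

**Rich exits.** One attempt takes a rich exit with probability $w_0^\rho\tau$. At a rich state $c$,

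$$R'+\Delta<\mathbb E[S\mid c]\le R'+L\,p(S\ge R'\mid c).$$

Each completion thus succeeds with probability at least $\Delta/L=1/(\kappa-1)$. Since $p(c)>w_0$, this exit returns any given $x$ with conditional probability at most $(\kappa-1)p(x)/w_0$.

**Divergence.** Let $s$ be the probability that an attempt returns an output. By (1), (9) and (10),

$$s\ge w_0^{\rho-1}\varepsilon(1-\tau)+w_0^\rho\tau=w_0^{\rho-1}\,\varepsilon\,\big(1+(\kappa-1)\tau\big).\tag{11}$$

The probability that an attempt returns a given $x$ is at most

$$w_0^{\rho-1}\,p(x)\,\big(1+(\kappa-1)\tau\big).\tag{12}$$

Attempts are independent and identically distributed. Dividing (12) by (11) gives $r(x)\le p(x)/\varepsilon$.

**Cost.** The expected number of attempts is $1/s\le\kappa^{1-\rho}\varepsilon^{-\rho}$. A fully unmasked state needs no evaluation, so each attempt uses at most $L$ evaluations outside the completions in step 3. Those completions occur in at most one attempt and cost at most $(\kappa-1)L$ in expectation. The total is at most $2\kappa L\varepsilon^{-\rho}$.

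**Inexact networks.** The path probabilities and (9) hold for any network tables. Let $\hat p(\cdot\mid c)$ be the law of an unguided completion. As $L\eta\le1$, the chain rule shows that $w_\omega\hat p(x\mid c_\omega)$ is within a factor $e$ of $p(x)$ for $x\succeq c_\omega$. So (10) and (11) hold up to a factor $e$.

At a rich state, $\mathbb E[S\mid c]\ge u-\eta L\ge R'+\Delta/2$. Hence $\hat p(S\ge R'\mid c)\ge\Delta/(2eL)$, and (12) holds up to a factor $2e^2$. It follows that $r\le2e^3p/\varepsilon$ and that the expected cost is at most $3e\kappa L\varepsilon^{-\rho}$. ∎

**Unknown $\varepsilon$.** Assume an exact network and put $P=p(S\ge R)>0$. In round $i=0,1,\dots$, use $\varepsilon=2^{-i}$ and allow $\lceil2\kappa^{1-\rho}2^{i\rho}\rceil$ attempts.

The upper bounds on output probabilities did not use (1). They show that round $i$ returns $x$ with probability at most $3\cdot2^ip(x)$ through rare exits, and at most $2^ip(x)$ through a rich exit. Let $i_0$ be the first index with $2^{-i_0}\le P$. By (11), each round $i\ge i_0$ fails with probability at most $e^{-2}$. Thus

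$$r(x)\le4\cdot2^{i_0}\Big(1+\frac1{1-2e^{-2}}\Big)p(x)\le\frac{19\,p(x)}P.$$

Summing over rounds, the expected cost is $O\big(\kappa LP^{-\rho}(1+\log(1/P))\big)$.

### A.3 Lower Bounds (Statement 2)

A *refinement* of a query $c$ is a state obtained by unmasking one position. For autoregressive access this must be the next position.

**Lemma 2 (Hiding a sequence).** *Let $p_0$ be a model with a fixed exact network, let $\zeta>0$, and put $p_z=(p_0+\zeta\delta_z)/(1+\zeta)$. Call a state light if its $p_0$-mass is below $\zeta/\eta$. There is an $\eta$-accurate network for $p_z$ that agrees with the network of $p_0$ on each query, unless $z$ extends a light refinement of that query.*

*Proof.* On the exceptional queries, answer exactly for $p_z$. Consider any other query $c$ with a masked position. If $z\not\succeq c$, the two models have the same conditionals, or both give $c$ mass zero.

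If $z\succeq c$, the refinements extended by $z$ are not light, and hence neither is $c$. Adding $\zeta\delta_z$ then multiplies the masses of $c$ and of all its refinements by factors in $[1,1+\eta]$. Each conditional changes by a factor of at most $e^\eta$. ∎

Run a decoder on the network of $p_0$ and on that of $p_z$ with the same random seed. Call the first run the *null run*. It does not depend on $z$. The second run can output $z$ only if one of two events occurs:

- the null run outputs $z$;
- $z$ extends a light refinement of a query in the null run.

In both parts below we take $\zeta=2\varepsilon$, so that $p_z(z)\ge\varepsilon$, and we cut off the null run after $N$ evaluations.

**Part (a).** We may assume $2\Delta^2/L\ge K$, since otherwise the bound exceeds one. Choose tables with $q\le m^\rho$, $\langle b,q\rangle\ge R+\Delta$ and $\langle b,m\rangle\le R'-\Delta$. Identify each with its product distribution. Then $q(c)\le m(c)^\rho$ for every state $c$. Hoeffding's inequality gives

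$$q(S\ge R)\ge\tfrac12,\qquad m(S\ge R')\le e^{-2\Delta^2/L}\le\varepsilon.$$

Take $p_0=m$ and $z\sim q(\cdot\mid S\ge R)$. Every resulting $p_z$ satisfies (1).

The sequence $z$ extends a given light state with probability at most $2(2\varepsilon/\eta)^\rho$. It equals a given sequence with probability at most $2\varepsilon^\rho$, because each of its possible values has $m$-mass at most $\varepsilon$. A query has at most $LV$ refinements. Averaging over $z$, we find a value for which

$$r(z)\le2(N+1)LV(2\varepsilon/\eta)^\rho.$$

Since $p_z(x)\le m(x)$ for $x\ne z$, we have $\mathrm{Pass}_{K'}(r)\le r(z)+e^{K'}m(S\ge R')$. This proves (a).

**Part (b).** Let the first $n_0$ rows of both $q$ and $m$ be uniform. In each later row, let $q$ be a point mass at a highest-scoring token and $m$ a point mass at a lowest-scoring token. Then $q(S\ge R)=1$ and $m(S\ge R')=0$.

Take $p_0=m$ and $z\sim q$. A light prefix of length at most $n_0$ has $q(c)=m(c)<2\varepsilon/\eta$. Every prefix of length at least $n_0$ has $q(c)\le V^{-n_0}\le\varepsilon$. A query has $V$ refinements, so for some $z$ we obtain $\mathrm{Pass}_{K'}(r)\le r(z)\le2(N+1)V\varepsilon/\eta$. ∎

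### A.4 Biased Initial Noise (Statement 3)

Since $V\le\sum_ie^{f_{\ell i}}\le Ve^\lambda$, the rows of $\nu$ in (7) are probability vectors, and $\theta\nu_{\ell j}\le e^{2\lambda}-1$.

**Divergence.** At time $t$, the one-token forward kernel is proportional to $1+\theta_t\mathbf 1\{x^\ell=y^\ell\}$, where $\theta_t=V/(e^t-1)$. In particular $\theta_{t_\lambda}=\theta$. The reverse process from $y$ therefore ends with law $p\Lambda_y/Z_y$, where

$$\Lambda_y(x)=\prod_\ell\big(1+\theta\mathbf 1\{x^\ell=y^\ell\}\big),\qquad Z_y=\mathbb E_p\Lambda_y.$$

By (7), the average

$$\bar\Lambda(x)=\mathbb E_{y\sim\nu}\Lambda_y(x)=\prod_\ell(1+\theta\nu_{\ell,x^\ell})$$

is proportional to $e^{F(x)}$. Put $\bar Z=\mathbb E_p\bar\Lambda$. Then $r$ and $p_F$ are mixtures of the same laws $p\Lambda_y/Z_y$, with weights $\nu(y)$ and $\nu(y)Z_y/\bar Z$ respectively. Also $Z_y/\bar Z=\mathbb E_{p_F}[\Lambda_y/\bar\Lambda]$.

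Data processing and Jensen's inequality give

$$D_{KL}(r\|p_F)\le-\mathbb E_{y\sim\nu}\log\frac{Z_y}{\bar Z}\le\mathbb E_{x\sim p_F}\sum_\ell\Big[\log(1+\theta\nu_{\ell,x^\ell})-\nu_{\ell,x^\ell}\log(1+\theta)\Big].$$

Using $s-s^2/2\le\log(1+s)\le s$, each bracket is at most $\theta^2\nu_{\ell,x^\ell}/2$. For $\lambda\le1/2$, the total is at most

$$\tfrac12LV(e^\lambda-1)(e^{2\lambda}-1)\le3V\lambda^2L.$$

**Simulation.** We use uniformisation, as in Chen and Ying (2024). Write $p_t$ for the law of $X_t$, and $m$ for the exact table at $(y,t)$. By time reversal (Campbell et al., 2022), the reverse process changes $y^\ell$ to $j\ne y^\ell$ at rate

$$\frac1V\,\frac{p_t(y^{\ell\leftarrow j})}{p_t(y)}=\frac1V\sum_im_{\ell i}\,\frac{1+\theta_t\mathbf 1\{i=j\}}{1+\theta_t\mathbf 1\{i=y^\ell\}}.$$

Give each position a Poisson clock of rate $1+\theta_t/V=1/(1-e^{-t})$. When clock $\ell$ rings:

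1. Evaluate the network and draw $i\sim m_\ell$.
2. Propose $j$ with probability $(1+\theta_t\mathbf 1\{i=j\})/(V+\theta_t)$.
3. Accept the proposal with probability $1/(1+\theta_t\mathbf 1\{i=y^\ell\})$.

This reproduces the reverse rates. Stop at $t_0=\delta/(2L)<t_\lambda$. The expected number of rings is

$$L\log\frac{e^{t_\lambda}-1}{e^{t_0}-1}\le L\log\frac1{\lambda t_0}=H.$$

An $\eta$-accurate row changes each draw by at most $\eta$ in total variation. The combined error from the network is at most $\eta H$.

It remains to bound the error from stopping early. A position resampled during $[0,t_0]$ is uniform at time $t_\lambda$, and every one-token transition over $[0,t_\lambda]$ has probability at least $(1-e^{-t_\lambda})/V$. Given $X_0$ and $X_{t_\lambda}$, Bayes' rule therefore bounds the probability of such a resampling by $t_0/(1-e^{-t_\lambda})=t_0e^\lambda\le2t_0$. Summing over positions bounds this error by $\delta$. ∎

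### A.5 Sharp Exponents (Statement 4)

**Properties of $\varrho$.** By concavity, averaging the rows preserves $q\le m^\rho$. Hence $\rho^*(\alpha'L,\beta'L)=\varrho(\alpha',\beta')$ for all $\alpha'<\beta'$. Lemma 1 gives $\varrho<1$. There are fully supported vectors $m$ and $q$ with means at most $\alpha$ and at least $\beta$. They are feasible for small $\rho$, so $\varrho>0$.

By compactness, feasible triples for $(\alpha+\delta,\beta)$ whose exponents stay bounded away from zero have a limit point as $\delta\downarrow0$. This point is feasible for $(\alpha,\beta)$. Together with monotonicity, this gives

$$\varrho(\alpha+\delta,\beta)\to\varrho.\tag{13}$$

Next let $(q,m,\rho)$ be feasible for $(\alpha,\beta)$, and let $0<\rho'<\rho$. No $q_j$ equals one, since that would force $m=q$. Thus $q_j<m_j^{\rho'}$ whenever $q_j>0$.

Mix into $m$ a small amount of a fully supported vector with mean below $\alpha$. Now $q_j<m_j^{\rho'}$ for all $j$, and $m$ has mean strictly below $\alpha$. Then move $q$ slightly towards a highest-scoring token. The strict inequalities persist, and the mean of $q$ exceeds $\beta$. Therefore

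$$\varrho(\alpha-\delta,\beta+\delta)\to\varrho.\tag{14}$$

**Masked access.** Apply Statement 1 with $\Delta=\delta L$ and $\rho>\varrho(\alpha+\delta,\beta)$. For large $L$ we have $2e^3e^K\le e^{K'}$, so $\mathrm{Pass}_{K'}=1$. Cutting off the run at twice the bound on its expected cost leaves $\mathrm{Pass}_{K'}\ge1/2$. Since $\log L=o(K)$, (13) gives $\log N_{\rm masked}\le(\varrho+o(1))K$.

Conversely, fix $0<\rho'<\varrho$. By (14), Statement 2(a) applies with exponent $\rho'$ and $\Delta=\delta L$, for some fixed $\delta>0$. Its last term tends to zero because $K'=o(L)$. Hence $\log N_{\rm masked}\ge\rho'K-O(\log L)$.

**Autoregressive access.** Statement 2(b) gives $\log N_{\rm AR}\ge K-O(\log L)$. Rejection sampling has $r\le e^2p/\varepsilon$ and expected cost at most $eL/\varepsilon$. Cutting it off as above gives the matching upper bound.

**Uniform access.** Apply Statement 3 with $F=\lambda S$ and $\lambda=2K/((\beta-\alpha)L)\to0$. Then

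$$D_{KL}(r\|p_F)=O(K^2/L)=o(K),\qquad p_F\le e^{\lambda L}p,$$

$$p_F(S<R')\le\frac{e^{\lambda R'}}{\varepsilon e^{\lambda R}}=e^{-K}.$$

The event $B=\{S<R'\}\cup\{r>e^Kp_F\}$ has $p_F(B)\le2e^{-K}$. Inequality (2), with $p_F$ in place of $p$, gives $r(B)=o(1)$. Outside $B$ we have $r\le e^{K+\lambda L}p\le e^{K'}p$. Thus $\mathrm{Pass}_{K'}(r)=1-o(1)$.

Simulate with $\delta=1/10$ and cut off after $10H=O(L\log L)$ evaluations. Since $\eta H\to0$, the Pass value is at least $4/5-o(1)$.

**The expectation constraint.** Choose a positive $\rho'$ with $\rho<\rho'<\varrho$. Apply Statement 2(a) with exponent $\rho'$, margin $\Delta=\delta L$ and budget $\delta^2L$. It gives an instance with $\mathrm{Pass}_{\delta^2L}(r)=o(1)$. If $\mathbb E_rS\ge R$, then $r(S\ge R')\ge\beta-\alpha$. Inequality (3) now gives

$$D_{KL}(r\|p)\ge(\beta-\alpha-o(1))\,\delta^2L.\qquad\blacksquare$$

### A.6 Sampling without Tolerance (Statement 5)

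**Part (a).** We use the union sampler of Karp et al. (1989). The number of clamped tokens is chosen adaptively, in the spirit of Ahle et al. (2017). Below, $n$ ranges over count vectors with $h(n)>0$.

Put $\Gamma=L\log V+1$. For each $n$ and each nonzero $k\le n$, draw a list of $\lceil\Gamma T_k/\binom nk\rceil$ independent uniform states with counts $k$. With probability at least $1-V^Le^{-\Gamma}>1/2$, every sequence with counts $n$ extends some entry. Redraw the list until this holds. Redrawing needs no evaluations and at most doubles expectations of nonnegative quantities. For $k=0$, use the list containing only $\mathtt M^L$.

Each list has length at most $2\Gamma T_k/\binom nk$. Its *mass*, the sum of $p(c)$ over its entries, has expectation at most $4\Gamma\,\mathbb E_p\binom{n(x)}k/\binom nk$.

In round $i=0,1,\dots$, compute $p(c)$ by the chain rule for the entries of every list of length at most $2^i$. For each $n$, select among these its list of least mass, and call that mass $\mu_n$. Then run up to $2^i$ trials:

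1. Choose $n$ and an entry $c$ of its selected list with probability proportional to $h(n)p(c)$.
2. Draw an unguided completion $x$ of $c$.
3. Return $x$ if $n(x)=n$ and the chosen entry is the first in its list that $x$ extends.

A trial returns $x$ with probability $h(n(x))p(x)/\sum_nh(n)\mu_n$. The output therefore has law $p_h$.

For each $n$, consider the list whose $k$ attains the minimum in (8). Add its length to $h(n)/Z$ times its mass, and let $Y$ be the sum of these quantities over $n$. Then $\mathbb EY\le4\Gamma(L+1)^D\mathcal C$.

Once $2^i\ge Y$, all these lists are available. Each trial then succeeds with probability at least $1/Y$, so the round fails with probability at most $e^{-2^i/Y}$. Round $i$ costs at most $2L(L+1)^{2D}2^i$ evaluations. Given the lists, the expected total is therefore $O(L(L+1)^{2D}Y)$. Taking expectations proves the cost bound.

With an $\eta$-accurate network, each computed mass is within a factor $e^{L\eta}$ of the true one. Its product with the completion probability of $x$ is within the same factor of $p(x)$. So the output law and the bound on each trial's success probability change by a factor of at most $e^{2L\eta}$.

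**Part (b).** Let $p_0$ have the given count distribution and be uniform among sequences with equal counts. Let $n$ attain the maximum in (8), and put $\zeta=Z/h(n)$. Draw $z$ uniformly among the $T_n$ sequences with counts $n$, and form $p_z$ as in Lemma 2.

The target $(p_z)_h$ gives $z$ mass at least $1/2$. The decoder must therefore output $z$ with probability at least $1/4$.

By symmetry, a state $c$ with counts $k$ satisfies

$$\Pr(z\succeq c)=\frac{\binom nk}{T_k},\qquad p_0(c)=\frac{\mathbb E_{p_0}\binom{n(x)}k}{T_k}.$$

By (8), $\mathcal C\cdot\Pr(z\succeq c)\le1+p_0(c)/\zeta$. So $z$ extends a given light state with probability at most $2/(\eta\mathcal C)$.

Taking $k=n$ in (8) gives $\mathcal C\le T_n+1\le2T_n$. So $z$ equals a given sequence with probability at most $2/\mathcal C$.

Let $N$ be the expected number of evaluations on the exact network of $p_0$. The coupling after Lemma 2 yields

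$$\frac14\le\frac{2NLV}{\eta\,\mathcal C}+\frac2{\mathcal C}.$$

Rearranging gives $N\ge\eta(\mathcal C-8)/(8LV)$. ∎
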